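# When does IQC synthesis find the global optimum? Plants with one control input or one measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust controller synthesis with integral quadratic constraints (IQCs), like D–K iteration, alternates between two convex problems and has no general guarantee of optimality. This article provides such guarantees for discrete-time plants with one control input or one measurement. We consider $\mathcal H_\infty$-performance under parametric and dynamic time-invariant uncertainty, with controllers and multipliers of unrestricted order. Every fixed point of the iteration globally minimizes the true structured singular value, unless the frequency-domain inequality has a multiple zero eigenvalue at a peak frequency. For scalar controllers, the performance bounds converge to the global optimum whenever the iterates stay bounded and uniformly away from such degeneracies. For robust performance against one unstructured block, a modified convex step gives global convergence from every initial scalar controller, under a regularity condition on the plant alone. Examples show that the fixed-point result fails for multiple eigenvalues and for $2\times2$ controllers.

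**Keywords:** robust control, integral quadratic constraints, $\mu$-synthesis, global optimality

## 1 Introduction

This article asks when the standard iteration for robust controller design returns a globally optimal controller. The iteration alternates between an analysis step, which optimizes a multiplier, and a synthesis step, which optimizes the controller. Schwenkel, Köhler, Müller, Scherer and Allgöwer [1] developed it for discrete-time IQCs and proved that its performance bounds do not increase. Monotonicity does not identify the limit, so a designer whose iteration stops cannot tell whether a better controller exists. We address this question for plants with one control input or one measurement. Both synthesis examples in [1] have such a control channel.

*Contribution.* We prove three results for this class.

1. For any number of real, complex, repeated or full uncertainty blocks, a fixed point of the iteration is globally optimal if the frequency-domain inequality has a simple zero eigenvalue at each peak frequency (Theorem 3). The comparison is with all stabilizing linear time-invariant controllers, and it uses the true structured singular value. If an eigenvalue is multiple, then that frequency alone blocks the synthesis step.
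2. For scalar controllers, the bounds converge to the global optimum if the iterates are bounded and uniformly simple (Theorem 4). The steps may be inexact, and the controller orders may grow without bound. For row or column controllers, we also need an equicontinuous subsequence of iterates.
3. For two full blocks and a regular plant, every local minimum is global. For scalar controllers, a modified convex step then converges globally with no assumption on the iterates (Theorem 5).

Two ideas drive the proofs. First, any two closed loops differ by a matrix of rank one. A determinant identity then gives a continuous logarithm for the sensitivity of each worst case in the direction of any better controller. Second, for scalar controllers this phase can be matched by analytic functions with bounds that do not depend on the order of the current iterate.

The results concern $\mathcal H_\infty$-performance, time-invariant uncertainty and multipliers that are optimized frequency by frequency. They do not cover the peak gains treated in [1], or an analysis step restricted to a fixed filter.

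*Related work on IQC synthesis.* The alternation goes back to D–K iteration [3]. It was extended to real parameters in [5] and to IQCs [6] in [1, 7, 8]. A recent IQC design from frequency response data is given in [9]. Alternating minimization can stop at points that are not even locally optimal [10]. Nonsmooth methods [11] and convex–concave linearization [12] have local guarantees, and our modified step is an instance of the latter. Branch and bound [13] is global once all orders are fixed. Rantzer and Megretski [14] obtain a convex problem when the *uncertainty* channel has rank one. Our rank condition concerns the *control* channel, and spurious local minima do exist under it (Example 2).

*Related work on global optimality.* The closest results come from optimization over analytic functions. For scalar functions, Helton and Marshall [15] prove uniqueness of optimizers when the frequency-wise sublevel sets are connected and simply connected. Winding number tests and numerical methods are developed in [16]. Vector-valued versions [17, 18] impose conditions on the complex tangent planes of these sets. From this literature we take the idea of multiplying the difference of two candidates by an analytic function of prescribed phase. Theorems 3 and 4 assume nothing about the shape of the sublevel sets. To our knowledge, global convergence of the iteration has not been shown before for this class.

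*Outline.* Section 2 states the problem, and Section 3 analyzes the worst cases at one frequency. Section 4 proves a uniform descent property and applies it to fixed points. Section 5 contains the algorithm and its convergence, and Section 6 gives the examples.

*Notation.* Transfer functions are written in the delay variable $\zeta=z^{-1}$, and $\mathbb T$ is the unit circle. The set $\mathcal A_{\mathbb C}$ contains the functions that are continuous on the closed unit disc and analytic inside. Those with real Taylor coefficients form $\mathcal A$. We write $\operatorname{Log}$ and $\operatorname{Arg}$ for the principal branches. For Hermitian matrices we repeatedly use the standard fact

$$F\preceq0,\quad p^*F'p<0\ \ \forall p\in\ker F\setminus\{0\}\quad\Longrightarrow\quad F+tF'+O(t^2)\prec0\ \text{ for small }t>0. \tag{1}$$

## 2 Setup and Preliminaries

### 2.1 The synthesis problem

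Consider a plant with $n_u$ control inputs and $n_y$ measurements that is stabilizable and detectable through this channel. By the Youla parametrization [19], the closed loop seen by the uncertainty and performance blocks is $T(\zeta,Q(\zeta))$, where

$$T(\zeta,x)\triangleq T_1(\zeta)+T_2(\zeta)\,x\,T_3(\zeta)\in\mathbb C^{r\times r},\qquad x\in\mathbb C^{n_u\times n_y}.$$

Here $T_1,T_2,T_3$ are stable and real rational, and $Q\in\mathcal A$ is the Youla parameter. Nonsquare blocks are padded with zeros.

Let $\boldsymbol\Delta$ be the set of block diagonal matrices of norm at most one with a fixed structure. Each block is a real scalar block $\delta I$, a complex scalar block $\delta I$, or a full complex block. Performance is represented by a full block. Define

$$\mathcal W(T,\gamma)\triangleq\{\Delta\in\boldsymbol\Delta\mid\det(\gamma I-T\Delta)=0\}.$$

The structured singular value $\mu(T)$ is the largest $\gamma>0$ for which this set is nonempty, and is zero if there is none. The synthesis problem is

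$$\gamma_\star\triangleq\inf_{Q\in\mathcal A}J(Q),\qquad J(Q)\triangleq\max_{\zeta\in\mathbb T}\mu\big(T(\zeta,Q(\zeta))\big).$$

Since $J$ is upper semicontinuous and polynomials are dense in $\mathcal A$, the value $\gamma_\star$ is also the infimum over all stabilizing controllers of finite order. Minimizing $J$ corresponds to maximizing the uncertainty size $\tau=1/\gamma$, as in the initialization of [1]. A prescribed performance level is tested by scaling the performance channel and checking whether $\gamma_\star<1$.

**Assumption 1 (Control channel).** $\min\{n_u,n_y\}=1$.

Under Assumption 1, $T(\zeta,x')-T(\zeta,x)$ has rank at most one for all $x,x'$.

### 2.2 Multipliers

We use the standard multipliers for this structure [4]. The cone $\mathbb M$ consists of pairs $M=(D,G)$ of block diagonal Hermitian matrices with $D\succeq0$. On full blocks, $D$ is a multiple of the identity. Outside the real blocks, $G$ vanishes. Put

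$$\Pi\triangleq\begin{pmatrix}D&-iG\\ iG&-\gamma^2D\end{pmatrix},\qquad F(T,M,\gamma)\triangleq\begin{pmatrix}T\\ I\end{pmatrix}^{\!*}\Pi\begin{pmatrix}T\\ I\end{pmatrix}.$$

Every $\Delta\in\boldsymbol\Delta$ commutes with $D$ and satisfies $G\Delta=\Delta^*G$. This gives the IQC

$$\begin{pmatrix}I\\ \Delta/\gamma\end{pmatrix}^{\!*}\Pi\begin{pmatrix}I\\ \Delta/\gamma\end{pmatrix}=D-\Delta^*D\Delta\succeq0. \tag{2}$$

The level certified by $M$ and the best certified level are

$$\Gamma(T,M)\triangleq\inf\{\gamma>0\mid F(T,M,\gamma)\prec0\},\qquad \nu(T)\triangleq\inf_{M\in\mathbb M}\Gamma(T,M).$$

Both are upper semicontinuous, and (2) implies $\mu\le\nu$.

If $\gamma=\Gamma(T,M)\in(0,\infty)$, then $F=F(T,M,\gamma)\preceq0$ is singular and $p^*Dp>0$ for all nonzero $p\in\ker F$. Conversely, if $F\preceq0$ and $F-D\prec0$, then $\Gamma(T,M)\le\gamma$, with equality exactly when $F$ is singular.

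**Definition 1.** Let $\gamma=\Gamma(T,M)\in(0,\infty)$. The multiplier $M$ is *optimal* for $T$ if $\nu(T)=\gamma$. The pair $(T,M)$ is *simple* if $\dim\ker F(T,M,\gamma)=1$.

For $G=0$ and $D\succ0$, simplicity means that the largest singular value of $D^{1/2}TD^{-1/2}$ is simple.

A *multiplier function* is a continuous map $M:\mathbb T\to\mathbb M$ with $D(\bar\zeta)=\overline{D(\zeta)}$ and $G(\bar\zeta)=-\overline{G(\zeta)}$. Real rational multipliers have this symmetry.

### 2.3 Two convex synthesis steps

The *standard step* keeps the multiplier fixed and uses the constraint set

$$\mathcal S(M,\gamma)=\{T\mid F(T,M,\gamma)\prec0\}.$$

We speak of the *two-block case* if $\boldsymbol\Delta$ consists of two full blocks. There we normalize the multiplier to $D(d)\triangleq\operatorname{diag}(dI,I)$ with $d>0$, which does not change $\nu$. In this case we also consider the *joint step*. For $M=(D(d_0),0)$, it uses the set $\mathcal S(M,\gamma)$ of all $T$ for which some $d$ satisfies

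$$\begin{pmatrix}\gamma^2D(d)&T^*\\ T&D\big((2d_0-d)/d_0^2\big)\end{pmatrix}\succ0. \tag{3}$$

This inequality is linear in $(T,d)$. By a Schur complement, it is equivalent to $0<d<2d_0$ and

$$T^*D(d^+)T-\gamma^2D(d)\prec0,\qquad d^+\triangleq\frac{d_0^2}{2d_0-d}\ge d. \tag{4}$$

Both steps have the following properties.

- **(S1)** The set $\mathcal S(M,\gamma)$ is convex, increases with $\gamma$, and contains every $T$ with $F(T,M,\gamma)\prec0$. Membership is an open condition on $(T,M,\gamma)$.
- **(S2)** If $F(T,M,\gamma)\preceq0$ and $T'\in\mathcal S(M,\gamma)$, then $T+t(T'-T)\in\mathcal S(M,\gamma)$ for all $t\in(0,1]$.
- **(S3)** If $T\in\mathcal S(M,\gamma)$, then $\nu(T)<\gamma$.

For the standard step, these follow from the convexity of $F$ in $T$. For the joint step, they follow from (3) and (4), where $d=d_0$ recovers the standard step.

For a multiplier function $M$, the synthesis step minimizes the quasiconvex function

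$$s(Q,M)\triangleq\inf\{\gamma>0\mid T(\zeta,Q(\zeta))\in\mathcal S(M(\zeta),\gamma)\ \ \forall\zeta\in\mathbb T\}.$$

## 3 Robustness analysis at a single frequency

In this section we determine how the worst cases react when the closed loop moves towards a better one. We start with facts that are essentially known from [2, 4].

**Lemma 1 (Worst cases).** *Let $\gamma=\Gamma(T,M)\in(0,\infty)$ and $F=F(T,M,\gamma)$.*

*(i) Let $\Delta\in\boldsymbol\Delta$ and $q\ne0$ satisfy $T\Delta q=\gamma q$. Put $p\triangleq\Delta q/\gamma$ and $v\triangleq Dq-iGp$. Then*

$$Tp=q,\quad Fp=0,\quad (D-\Delta^*D\Delta)q=0,\quad v^*T\Delta=\gamma v^*,\quad \operatorname{Re}v^*q=\gamma^2p^*Dp>0.$$

*(ii) If $p\neq0$ satisfies $p^*F(T,M',\gamma)p\ge0$ for all $M'\in\mathbb M$, then $\Delta Tp=\gamma p$ for some $\Delta\in\mathcal W(T,\gamma)$.*

*(iii) If $M$ is optimal and $(T,M)$ is simple, then a vector spanning $\ker F$ satisfies the hypothesis of (ii).*

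*Proof.* (i) The identity $Tp=q$ is immediate, so $p\neq0$. By (2),

$$0\ge p^*Fp=q^*(D-\Delta^*D\Delta)q\ge0.$$

Both forms are semidefinite, so $Fp=0$ and $(D-\Delta^*D\Delta)q=0$. Put $u\triangleq\gamma^2Dp-iGq$, so that $\Pi\binom qp=\binom v{-u}$. The two equations then read $T^*v=u$ and $\gamma v=\Delta^*u$. Hence $v^*T\Delta=\gamma v^*$.

Finally, $v^*q=q^*Dq+i\,p^*Gq$. The number $p^*Gq=q^*\Delta^*Gq/\gamma$ is real, and $q^*Dq=q^*\Delta^*D\Delta q=\gamma^2p^*Dp>0$.

(ii) Put $q=Tp$ and vary $M'$ one block at a time. On a full block, we obtain $\|q_j\|\ge\gamma\|p_j\|$, so a contraction maps $q_j$ to $\gamma p_j$. On a scalar block, we obtain $q_jq_j^*\succeq\gamma^2p_jp_j^*$, so $\gamma p_j=\delta q_j$ with $|\delta|\le1$. On a real block, the choices $G_j=\pm I$ show that $\delta$ can be taken real. The resulting $\Delta$ satisfies $\Delta q=\gamma p\neq0$ and $T\Delta q=\gamma q$.

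(iii) Otherwise (1) gives $F(T,M+tM',\gamma)\prec0$ for some $M'$ and small $t>0$. This contradicts optimality. ∎

With $q=Tp$ and $v=Dq-iGp$, direct differentiation gives, for every matrix $E$,

$$\frac{d}{dt}\Big|_{t=0}p^*F(T+tE,M,\gamma)p=2\operatorname{Re}(v^*Ep). \tag{5}$$

The next theorem provides a logarithm of $v^*Ep$ when $E$ points to a better closed loop.

**Theorem 1 (Phase formula).** *Let $\gamma=\Gamma(T,M)\in(0,\infty)$ and $\Delta\in\mathcal W(T,\gamma)$, with $q,p,v$ as in Lemma 1(i). Suppose that $\mu(\hat T)<\gamma$ and that $E\triangleq\hat T-T$ has rank at most one.*

*Then $1$ is an algebraically simple eigenvalue of $T\Delta/\gamma$. Let $\lambda_2,\dots,\lambda_r$ be its other eigenvalues, and let $\hat\lambda_1,\dots,\hat\lambda_r$ be the eigenvalues of $\hat T\Delta/\gamma$. Then*

$$\frac{v^*Ep}{v^*q}=-e^{\theta},\qquad \theta\triangleq\sum_{j=1}^r\operatorname{Log}(1-\hat\lambda_j)-\sum_{j=2}^r\operatorname{Log}(1-\lambda_j). \tag{6}$$

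*Moreover, $\theta$ is continuous on the set of all $(T,\hat T,\Delta,\gamma)$ that arise in this way.*

*Proof.* The matrix $A\triangleq I-T\Delta/\gamma$ is singular, whereas $A-E\Delta/\gamma=I-\hat T\Delta/\gamma$ is invertible. Hence $A$ has rank $r-1$. Its left and right null vectors are $v$ and $q$, and $v^*q\neq0$ by Lemma 1. Thus the eigenvalue is algebraically simple, and

$$\operatorname{adj}A=\frac{qv^*}{v^*q}\prod_{j=2}^r(1-\lambda_j).$$

For $B$ of rank at most one, $\det(A-B)=\det A-\operatorname{tr}(\operatorname{adj}(A)B)$. With $B=E\Delta/\gamma$, this yields

$$\prod_{j=1}^r(1-\hat\lambda_j)=-\frac{v^*Ep}{v^*q}\prod_{j=2}^r(1-\lambda_j).$$

No $\hat\lambda_j$ lies in $[1,\infty)$, because $\mu(\hat T)<\gamma$. No $\lambda_j$ with $j\ge2$ lies there either, because $\mu(T)\le\gamma$ and the eigenvalue $1$ is simple. Hence all arguments in (6) avoid the branch cut. Continuity follows from the continuity of the eigenvalues as a multiset. ∎

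Several worst cases may be present at one frequency. We need their phases to be compatible.

**Lemma 2 (Spread of the phases).** *Let $T,M,\gamma,\hat T$ be as in Theorem 1, and let $M$ be optimal. Put $\Theta\triangleq\{\operatorname{Im}\theta\mid\Delta\in\mathcal W(T,\gamma)\}$.*

*(i) If $(T,M)$ is simple, then $\Theta$ consists of exactly one point.*

*(ii) In the two-block case, $\Theta$ is nonempty and lies in a closed interval of length less than $\pi$.*

*Proof.* For fixed $p\neq 0$, the set of $\Delta\in\boldsymbol\Delta$ with $\Delta Tp=\gamma p$ is convex. By (6), $e^\theta$ is constant on this set, and hence so is the continuous function $\theta$. Thus $\theta$ is a function of $p$. It is continuous on compact sets of such vectors, because its graph is compact.

(i) By Lemma 1, worst cases exist, and all of them have the same $p$ up to scaling.

(ii) On $N\triangleq\ker F(T,M,\gamma)$, consider the Hermitian form

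$$a(p)\triangleq\|(Tp)_1\|^2-\gamma^2\|p_1\|^2,$$

where the index refers to the first block. The corresponding form for the second block equals $-d\,a(p)$ on $N$. By Lemma 1(i) and (ii), the vectors $p$ that belong to worst cases are exactly the nonzero $p\in N$ with $a(p)=0$. Such vectors exist. Otherwise $a$ would be definite on $N$, and by (1) a small change of $d$ would improve $M$.

Write $E=eh^*$ with vectors $e,h$. By (6), $h^*p\ne0$ for every worst case. Hence $N_0\triangleq N\cap\ker h^*$ has codimension one in $N$, and $a$ is definite on $N_0$. Choose $p_c\in N$ with $h^*p_c=1$ that is orthogonal to $N_0$ with respect to $a$. Normalized by $h^*p=1$, the worst-case vectors form the set

$$S=\{p_c+n\mid n\in N_0,\ a(n)=-a(p_c)\}.$$

This is a point or a sphere in a complex affine space. It is therefore compact and connected.

Since $v=DTp$ and $v^*q>0$, formula (6) shows that $-e^\theta$ is a positive multiple of $\ell(p)\triangleq p^*T^*De$ on $S$. Thus $\ell$ is nonzero and has a continuous argument on $S$. Along the loop $p_c+e^{i\varphi}n$ in $S$, it takes the values $\ell(p_c)+e^{-i\varphi}\ell(n)$. This circle must have winding number zero, so $|\ell(n)|<|\ell(p_c)|$.

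Consequently, $|\operatorname{Arg}(\ell(p)/\ell(p_c))|<\pi/2$ on $S$. Since $S$ is connected, this function differs from $\operatorname{Im}\theta$ by a constant. Compactness of $S$ completes the proof. ∎

## 4 Synthesis

We now combine the phases at all frequencies into one analytic descent direction.

### 4.1 Uniform descent

Consider a sequence of Youla parameters $Q_k\in\mathcal A$ and multiplier functions $M_k$. Its *limit set* $\mathcal Y$ consists of all subsequential limits of $(\zeta_k,Q_k(\zeta_k),M_k(\zeta_k))$ as $k\to\infty$, with arbitrary $\zeta_k\in\mathbb T$.

**Theorem 2 (Uniform descent).** *Let Assumption 1 hold and let $\gamma>\gamma_\star$. Let the values of $(Q_k,M_k)$ lie in a fixed compact set, with normalized multipliers if the joint step is used. Suppose that:*

*(a) Every $(\zeta,x,M)\in\mathcal Y$ satisfies $\Gamma(T(\zeta,x),M)\le\gamma$. At the points with equality, called critical, $M$ is optimal.*

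*(b) The standard step is used and all critical points are simple, or the joint step is used.*

*(c) $n_u=n_y=1$, or $Q_k$ converges uniformly.*

*Then for every $\rho>0$ there is $\gamma'<\gamma$ such that, for all large $k$, some $Q_k'\in\mathcal A$ satisfies*

$$\|Q_k'-Q_k\|_\infty\le\rho,\qquad s(Q_k',M_k)\le\gamma'.$$

*Proof.* Fix $\hat Q\in\mathcal A$ with $J(\hat Q)<\gamma$. At a point $(\zeta,x,M)$, write

$$T=T(\zeta,x),\qquad\hat T=T(\zeta,\hat Q(\zeta)),\qquad E=\hat T-T.$$

The critical points are the points of $\mathcal Y$ at which $F(T,M,\gamma)$ is singular, so they form a compact set. Let $X$ be its projection onto $(\zeta,x)$. Theorem 1 defines a continuous function $\theta$ on the compact set

$$Z\triangleq\{(\zeta,x,\Delta)\mid(\zeta,x)\in X,\ \Delta\in\mathcal W(T,\gamma)\}.$$

*Step 1: Choose a continuous target phase.* For the standard step, let $\beta(\zeta,x)$ be the single value of $\operatorname{Im}\theta$ from Lemma 2(i). This function on $X$ has a compact graph and is therefore continuous.

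For the joint step, Lemma 2(ii) gives at each point of $X$ a constant that is at distance less than $\pi/2$ from all values of $\operatorname{Im}\theta$. By compactness of $Z$, the same constant works nearby. A partition of unity yields a continuous $\beta$ with $|\operatorname{Im}\theta-\beta|<\pi/2$ on $Z$.

In the first case, $|\operatorname{Arg}v^*q|<\pi/2$ by Lemma 1. In the second case, $\operatorname{Arg}v^*q=0$. Normalizing $\|q\|=1$ and using compactness, we find $\delta>0$ such that

$$|\operatorname{Im}\theta-\beta+\operatorname{Arg}v^*q|\le\pi/2-\delta \tag{7}$$

for all critical points and all their worst cases.

*Step 2: Match the phase analytically.* We claim that there are a constant $C$, a continuous real function $b(\zeta,x)$ and functions $f_k\in\mathcal A_{\mathbb C}$ with

$$|b-\beta|<\delta\ \text{ on }X,\qquad\|f_k\|_\infty\le C,\qquad \operatorname{Im}f_k(\zeta)=b(\zeta,Q_k(\zeta))\ \text{ on }\mathbb T. \tag{8}$$

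If $Q_k$ converges uniformly, then $X$ lies on the graph of the limit. Hence $\beta$ is a continuous function on a closed subset of $\mathbb T$. Extend it continuously to $\mathbb T$ and approximate it by a real trigonometric polynomial $b$. Then $b=\operatorname{Im}f$ for a polynomial $f$, and we take $f_k=f$.

Now let $n_u=n_y=1$. The claim follows from Lemma 4 in the Appendix once we verify its hypothesis: each point $x_0$ of a fiber $X_\zeta$ must lie on the boundary of the unbounded component of $\mathbb C\setminus X_\zeta$.

Choose $\Delta\in\mathcal W(T(\zeta,x_0),\gamma)$. By the rank-one structure,

$$\det\big(\gamma I-\tau T(\zeta,x)\Delta\big)=A(\tau)-xB(\tau)$$

with polynomials $A,B$ and $B(0)=0$. For $\tau\in[0,1]$, this expression is nonzero at $x=\hat Q(\zeta)$. Hence $A$ and $B$ have no common zero in $[0,1]$. The expression vanishes at $\tau=1$, $x=x_0$, and therefore $B(1)\ne0$.

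Let $\tau_0$ be the largest zero of $B$ in $[0,1)$. The curve $x(\tau)=A(\tau)/B(\tau)$, $\tau\in(\tau_0,1]$, ends at $x_0$ and tends to infinity as $\tau\downarrow\tau_0$. For $\tau<1$, we have

$$\mu(T(\zeta,x(\tau)))\ge\gamma/\tau>\gamma,$$

whereas $\mu\le\gamma$ on $X_\zeta$. Thus the curve avoids $X_\zeta$ except at its endpoint, which verifies the hypothesis.

*Step 3: Descend at each limit point.* Define the compact set

$$\mathcal Y'\triangleq\{(\zeta,x,M,f)\mid(\zeta,x,M)\in\mathcal Y,\ |f|\le C,\ \operatorname{Im}f=b(\zeta,x)\}.$$

For $y\in\mathcal Y'$, put $T_y(t)\triangleq T+te^{-f}E$. We show that $T_y(t)\in\mathcal S(M,\gamma)$ for small $t>0$. At noncritical points, this follows from (S1).

At a critical point, (6), (7) and (8) give, for every worst case,

$$\operatorname{Re}\big(e^{-f}v^*Ep\big)=-\operatorname{Re}\big(e^{\theta-f}v^*q\big)<0. \tag{9}$$

For the standard step, this $p$ spans $\ker F(T,M,\gamma)$, and the assertion follows from (5) and (1).

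For the joint step, use $N$ and $a$ from the proof of Lemma 2. Inequality (9) holds for all nonzero $p\in N$ with $a(p)=0$. Finsler's theorem [20] states that a Hermitian form which is negative on the nonzero zeros of $a$ becomes negative definite after adding a suitable real multiple of $a$. Hence there is $\sigma\in\mathbb R$ such that

$$2\operatorname{Re}\big(e^{-f}v^*Ep\big)+\sigma a(p)<0\qquad\forall p\in N\setminus\{0\}.$$

This form is the derivative at $t=0$ of the left-hand side of (4) along $(T_y(t),\,d_0+\sigma t)$. The assertion again follows from (1).

*Step 4: Make the descent uniform.* For each $y\in\mathcal Y'$, choose $t_y>0$ with $T_y(t_y)\in\mathcal S(M,\gamma)$. By (S1), the same step length works on a neighborhood of $y$ in $\mathcal Y'$. By (S2), all smaller positive step lengths work there too. A finite subcover gives one $t_0>0$ such that every $t\in(0,t_0]$ works on all of $\mathcal Y'$.

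Fix such a $t$ with $te^C\sup_k\|\hat Q-Q_k\|_\infty\le\rho$. By (S1) and compactness, there is $\gamma'<\gamma$ with $T_y(t)\in\mathcal S(M,\gamma')$ for all $y$ in a neighborhood of $\mathcal Y'$. By (8) and the definition of $\mathcal Y$, this neighborhood contains $(\zeta,Q_k(\zeta),M_k(\zeta),f_k(\zeta))$ for all $\zeta$ and all large $k$. Therefore

$$\tilde Q_k\triangleq Q_k+te^{-f_k}(\hat Q-Q_k)\in\mathcal A_{\mathbb C}$$

satisfies the synthesis constraint at level $\gamma'$.

By the symmetry of the plant and of $M_k$, so does $\overline{\tilde Q_k(\bar\zeta)}$. The average of these two functions has real coefficients, and by convexity it is the required $Q_k'$. ∎

### 4.2 Global optimality of fixed points

Given $Q$ and a multiplier function $M$, we call $\zeta$ a *peak frequency* if it maximizes $\Gamma(T(\zeta,Q(\zeta)),M(\zeta))$.

**Theorem 3 (Fixed points).** *Let Assumption 1 hold and use the standard step. Let $Q\in\mathcal A$ and let $M$ be a multiplier function with $\gamma=s(Q,M)\in(0,\infty)$. Suppose that $M(\zeta)$ is optimal at every peak frequency, and that no $Q'\in\mathcal A$ satisfies $s(Q',M)<\gamma$.*

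*(i) If the pair $(T(\zeta,Q(\zeta)),M(\zeta))$ is simple at every peak frequency, then*

$$J(Q)=\gamma=\gamma_\star.$$

*(ii) If it is not simple at a peak frequency $\zeta$, then $\Gamma(T(\zeta,x),M(\zeta))\ge\gamma$ for every $x\in\mathbb C^{n_u\times n_y}$.*

*Proof.* (i) We have $\gamma_\star\le J(Q)\le\gamma$. If $\gamma>\gamma_\star$, Theorem 2 applies to the constant sequence $(Q,M)$ and gives $s(Q',M)<\gamma$ for some $Q'$. This is a contradiction.

(ii) The kernel of $F$ has dimension at least two. It therefore contains a vector $p\neq0$ that is annihilated by $T(\zeta,x)-T(\zeta,Q(\zeta))$. For this vector, $p^*F(T(\zeta,x),M(\zeta),\gamma)p=0$. ∎

Thus, causality and the coupling between frequencies never trap the iteration at a suboptimal controller on their own. At every suboptimal fixed point, there is one frequency at which even a freely chosen complex gain cannot help for the current multiplier.

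For scalar controllers, (6) also gives a lower bound on $\gamma_\star$ before the iteration has stopped.

**Corollary 1 (Stopping criterion).** *Let $n_u=n_y=1$ and $Q\in\mathcal A$. Let $M$ be a multiplier function that is optimal and simple at every frequency, with level $\gamma(\zeta)\in(0,\infty)$. With $p,q,v$ from Lemma 1, define*

$$g(\zeta)\triangleq\frac{(v^*T_2)(T_3p)}{v^*q}.$$

*If $g$ has a zero on $\mathbb T$ or has positive winding number, then*

$$\min_\zeta\gamma(\zeta)\le\gamma_\star\le\max_\zeta\gamma(\zeta).$$

*Proof.* The upper bound is clear. The functions $\gamma(\cdot)$ and $g$ are continuous by simplicity. Suppose that $J(\hat Q)<\min_\zeta\gamma(\zeta)$. By Theorem 1 and Lemma 2(i), $g\,(\hat Q-Q)=-e^\theta$ with $\theta$ continuous on $\mathbb T$. Hence $g$ has no zero, and its winding number is minus the number of zeros of $\hat Q-Q$ in the disc. This contradicts the hypothesis. ∎

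## 5 Algorithm and global convergence

**Algorithm 1.** Given $Q_0\in\mathcal A$ and summable tolerances $\varepsilon_k\ge0$, repeat for $k=0,1,\dots$

1. *Analysis.* With $T^k(\zeta)\triangleq T(\zeta,Q_k(\zeta))$, find a multiplier function $M_k$ such that, for all $\zeta\in\mathbb T$,
$$\Gamma(T^k(\zeta),M_k(\zeta))\le\varepsilon_k+\sup\{\nu(T^k(\zeta'))\mid\|T^k(\zeta')-T^k(\zeta)\|\le\varepsilon_k\}. \tag{10}$$
Set $\gamma_k\triangleq\max_\zeta\Gamma(T^k(\zeta),M_k(\zeta))$.
2. *Synthesis.* Find $Q_{k+1}\in\mathcal A$ with $s(Q_{k+1},M_k)\le\inf_Qs(Q,M_k)+\varepsilon_k$.

**Remark 1 (Feasibility of the steps).** For $\varepsilon_k=0$ and the standard step, this is the ideal D–K or D,G–K iteration. For $\varepsilon_k>0$, both steps can always be carried out. Indeed, a nearly optimal multiplier at one frequency satisfies (10) on a neighborhood. Since $F$ is linear in $M$, these local choices can be joined by a partition of unity and then symmetrized. The supremum in (10) accommodates the discontinuities of $\nu$ that real parameters can cause.

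By (10) and (S3),

$$\gamma_{k+1}\le\inf_Qs(Q,M_k)+\varepsilon_k+\varepsilon_{k+1}\le\gamma_k+\varepsilon_k+\varepsilon_{k+1}. \tag{11}$$

Hence $\gamma_k$ converges, and $\gamma_\star\le J(Q_k)\le\gamma_k$. To identify the limit, put $F_k(\zeta)\triangleq F(T^k(\zeta),M_k(\zeta),\gamma_k)$.

**Lemma 3 (Optimality in the limit).** *Suppose that (10) holds with $\varepsilon_k\to0$ and that $\gamma_k\to\gamma>0$. If $F_k(\zeta)-D_k(\zeta)\preceq-cI$ for some $c>0$ and all $k,\zeta$, then hypothesis (a) of Theorem 2 holds.*

*Proof.* At a point of $\mathcal Y$, the matrix $F=F(T,M,\gamma)$ satisfies $F\preceq0$ and $F-D\prec0$. Hence $\Gamma(T,M)\le\gamma$.

Suppose that equality holds but $\nu(T)<\gamma$. By upper semicontinuity of $\nu$, there is $\gamma''<\gamma$ that exceeds the right-hand side of (10) along the tail of the approximating sequence. Passing to the limit gives $F(T,M,\gamma'')\preceq0$. However, a nonzero $p\in\ker F$ satisfies

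$$p^*F(T,M,\gamma'')p=(\gamma^2-\gamma''^2)\,p^*Dp>0.$$

This is a contradiction. ∎

**Theorem 4 (Global convergence).** *Let Assumption 1 hold and run Algorithm 1 with the standard step. Suppose that $Q_k$ and $M_k$ are uniformly bounded. Suppose also that, for some $c>0$ and all $k,\zeta$,*

$$F_k(\zeta)-D_k(\zeta)\preceq-cI\quad\text{and}\quad F_k(\zeta)\text{ has at most one eigenvalue above }-c. \tag{12}$$

*If $n_u=n_y=1$, or if $(Q_k)$ has an equicontinuous subsequence, then*

$$\lim_{k\to\infty}\gamma_k=\lim_{k\to\infty}J(Q_k)=\gamma_\star.$$

*Proof.* Suppose that $\gamma\triangleq\lim\gamma_k>\gamma_\star$. In the equicontinuous case, restrict attention to a uniformly convergent subsequence. Lemma 3 gives hypothesis (a) of Theorem 2, and (12) gives (b). Hence $\inf_Qs(Q,M_k)\le\gamma'<\gamma$ for infinitely many $k$. This contradicts (11). ∎

**Remark 2 (Condition (12)).** Its first part holds whenever $D_k\succeq cI$. If $n_y=1$, its second part holds whenever $F_k\preceq-cI$ on $\ker T_3$. The form restricted to this kernel does not involve $Q_k$. It is one of the two projected inequalities that appear when the controller is eliminated.

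In the two-block case, the joint step removes all hypotheses on the iterates of a scalar controller. Partition $T$ into blocks $T_{ij}$ according to $\boldsymbol\Delta$.

**Assumption 2 (Regular two-block plant).** The set $\boldsymbol\Delta$ consists of two full blocks. On $\mathbb T$, $T_2$ has full column rank and $T_3$ has full row rank. There is $c>0$ with $\|T_{12}(\zeta,x)\|\ge c$ and $\|T_{21}(\zeta,x)\|\ge c$ for all $\zeta\in\mathbb T$ and all $x$.

**Theorem 5 (Robust performance with one uncertainty block).** *Let Assumptions 1 and 2 hold.*

*(i) Every local minimizer of $J$ in $(\mathcal A,\|\cdot\|_\infty)$ is a global minimizer.*

*(ii) If $n_u=n_y=1$, then Algorithm 1 with the joint step satisfies $\gamma_k\to\gamma_\star$ and $J(Q_k)\to\gamma_\star$ for every $Q_0$. For row or column controllers, the same holds if $(Q_k)$ has an equicontinuous subsequence.*

*Proof.* Here $\Gamma(T,M)=\|D(d)^{1/2}TD(d)^{-1/2}\|$. A bound $\Gamma\le\bar\gamma$ implies

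$$\|T_{11}\|,\ \ \|T_{22}\|,\ \ d^{1/2}\|T_{12}\|,\ \ d^{-1/2}\|T_{21}\|\ \le\ \bar\gamma.$$

By Assumption 2, this confines $d$ to $[c^2/\bar\gamma^2,\bar\gamma^2/c^2]$. It therefore bounds $T$, and the rank conditions bound $x$. Thus every sequence with bounded $\gamma_k$ satisfies the compactness hypothesis of Theorem 2 and the matrix inequality of Lemma 3.

(ii) The levels $\gamma_k$ are bounded by (11). Hypothesis (b) of Theorem 2 holds for the joint step, so the proof of Theorem 4 applies.

(i) Let $\gamma\triangleq J(Q)>\gamma_\star$. For two full blocks, $\mu=\nu$ [2]. Take $Q_k=Q$ and choose $M_k$ satisfying (10) with $\varepsilon_k\downarrow0$. Then $\gamma_k\to\gamma$. Theorem 2 and (S3) give parameters $Q'$ arbitrarily close to $Q$ with $J(Q')<\gamma$. Hence $Q$ is not a local minimizer. ∎

**Remark 3 (Enforcing Assumption 2).** Any two-block plant can be regularized. Append $\epsilon I$ to $T_2$ and $T_3$ in new performance channels. Then give each block one further input and output, and couple these in both directions by the constant $\epsilon$. The enlarged plant satisfies Assumption 2. It contains the original closed loop as a submatrix, so its optimal value is at least $\gamma_\star$. For fixed $Q$ and continuous $d>0$, its scaled norm tends to the original one as $\epsilon\to0$. Its optimal value therefore tends to $\gamma_\star$.

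## 6 Examples

The following examples show that neither Assumption 1 nor simplicity can be dropped from Theorem 3(i). Both use a single repeated complex scalar block, for which $\mu$ is the spectral radius.

**Example 1 (Two inputs and two measurements).** Let $a=1/2$ and

$$T(\zeta,x)=\operatorname{diag}(\zeta,a)+\zeta^2x,\qquad x\in\mathbb C^{2\times2}.$$

For $Q=0$, the multiplier $D=I$ is optimal and simple at every frequency, with level $1$. The standard step cannot improve this level, because the upper left entry of every closed loop has coefficient $1$ at $\zeta$. However, consider

$$Q_\epsilon(\zeta)=\begin{pmatrix}\epsilon^2\Big(\zeta+a+\dfrac{a^3}{1-a\zeta}\Big)&\epsilon\\ -\epsilon&0\end{pmatrix}.$$

For small $\epsilon$, one eigenvalue of the closed loop is close to $a$. Uniformly on $\mathbb T$, the other is

$$\zeta\Big[1+\epsilon^2\Big(\frac{a^3\zeta}{1-a\zeta}-\frac{a^3}{\zeta-a}-a^2\Big)\Big]+O(\epsilon^4).$$

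The two fractions are complex conjugates on $\mathbb T$. Hence $J(Q_\epsilon)=1-a^2\epsilon^2+O(\epsilon^4)<1$, and the simple fixed point $Q=0$ is not optimal.

**Example 2 (A spurious local minimum with a scalar controller).** Let $T(\zeta,x)$ be the companion matrix of

$$(1-x)(\lambda^3-1)+x(\lambda+3/4)^3.$$

Only one row depends on $x$, and it does so affinely, so Assumption 1 holds. At $x=0$, the matrix is a cyclic permutation. Thus $D=I$ is optimal with level $1$, and $F=0$ has a kernel of dimension three.

The eigenvalues $\lambda_j(x)$ start at the cube roots of unity, with

$$\frac{\lambda_j'(0)}{\lambda_j(0)}=-\frac13\big(\lambda_j(0)+3/4\big)^3.$$

The three cubes are $343/64$ and $(-35\pm18\sqrt3\,i)/64$. The origin lies in the interior of their convex hull. Hence $\max_j|\lambda_j(x)|\ge1+c|x|$ for some $c>0$ and all small complex $x$.

It follows that $Q=0$ is a strict local minimizer of $J$ among controllers of all orders, and it is a fixed point of the iteration. Nevertheless, the constant parameter $Q=1$ achieves $J=3/4$. Enlarging the uncertainty continuously from $Q=0$ therefore stops at $\tau=1$, although every $\tau<4/3$ can be tolerated.

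## 7 Conclusion

For plants with one control input or one measurement, a fixed point of IQC synthesis with frequency-wise optimal multipliers is either globally optimal or blocked by a multiple eigenvalue at one frequency. For scalar controllers, bounded and uniformly simple iterates have performance converging to the global optimum. For regular two-block plants with a scalar controller, a joint convex step achieves this from every starting point.

We have not obtained a convergence rate, and we do not know whether equicontinuity is needed for row or column controllers. It also remains open whether similar guarantees hold for the energy-to-peak and peak-to-peak gains of [1], whose multipliers couple different frequencies.

## Appendix: Technical Lemma

We use the Walsh–Lebesgue theorem [21, Chapter II]. It states that if $Y\subset\mathbb C$ is compact with connected complement, then every continuous real function on $\partial Y$ is a uniform limit of imaginary parts of polynomials.

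**Lemma 4 (Phase matching independent of the order).** *Let $X\subset\mathbb T\times\mathbb C$ be compact. Suppose that each fiber $X_\zeta$ lies on the boundary of the unbounded component of $\mathbb C\setminus X_\zeta$. Let $\beta:X\to\mathbb R$ be continuous, and let $\delta,R>0$.*

*Then there are a constant $C$ and a continuous function $b:\mathbb T\times\mathbb C\to\mathbb R$ with $|b-\beta|<\delta$ on $X$ such that the following holds. For every scalar $Q\in\mathcal A_{\mathbb C}$ with $\|Q\|_\infty\le R$, there is $f\in\mathcal A_{\mathbb C}$ with*

$$\|f\|_\infty\le C,\qquad\operatorname{Im}f(\zeta)=b(\zeta,Q(\zeta))\quad\forall\zeta\in\mathbb T.$$

*Proof.* Fix $\zeta_0$ and let $Y$ be the union of $X_{\zeta_0}$ with its bounded complementary components. By hypothesis, $\partial Y=X_{\zeta_0}$. The Walsh–Lebesgue theorem gives a polynomial in $x$ whose imaginary part differs from $\beta(\zeta_0,\cdot)$ by less than $\delta$ on $X_{\zeta_0}$. If this fiber is empty, take the zero polynomial. Since $X$ is compact, the same polynomial works on all nearby fibers.

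Join finitely many such polynomials by a partition of unity on $\mathbb T$, and approximate the resulting coefficients by trigonometric polynomials. This yields

$$P(\zeta,x)=\sum_{j=-m}^{m}\sum_{l=0}^{m}c_{jl}\,\zeta^jx^l\qquad\text{with}\qquad|\operatorname{Im}P-\beta|<\delta\ \text{ on }X.$$

Put $b\triangleq\operatorname{Im}P$, and let $C_0$ be the maximum of $|P|$ for $\zeta\in\mathbb T$ and $|x|\le R$.

Given $Q$, let $g(\zeta)\triangleq P(\zeta,Q(\zeta))$. Since $Q$ is analytic, the Fourier coefficients $g_j$ of $g$ vanish for $j<-m$, whatever the order of $Q$. Hence

$$g_-(\zeta)\triangleq\sum_{j=1}^m g_{-j}\,\zeta^{-j}$$

is the entire anti-analytic part of $g$, and $|g_-|\le mC_0$ on $\mathbb T$. The function $f\triangleq g-g_--\overline{g_-}$ is continuous on $\mathbb T$ and has no negative Fourier coefficients. It therefore extends to an element of $\mathcal A_{\mathbb C}$. It satisfies $\operatorname{Im}f=\operatorname{Im}g$ on $\mathbb T$ and $\|f\|_\infty\le(2m+1)C_0$. ∎
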